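# The Logic of Deep Neural Networks: the Exact Number of Propositional Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro and Trillas wrote networks with $n$ inputs and one hidden layer as linear combinations of Łukasiewicz propositions in $n+1$ variables, each variable standing for a scaled input or a constant. We prove that, for piecewise linear networks of arbitrary depth, width and real weights, the least number of variables per proposition is exactly $n(n+1)/2$. The least number of scaled copies of each input is exactly $\lceil n/2\rceil$. With one more variable, the propositions can be chosen so that no variable occurs twice. In particular, the linear combinations of Castro and Trillas represent all multilayer networks if and only if $n\le 2$. For every $n$ we determine which networks they represent.

**Keywords.** Deep Networks, Łukasiewicz Logic, Read-once Propositions, Piecewise Linear Functions.

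## 1 Introduction

A network is easier to interpret when it splits into a sum of simple logical rules. Castro and Trillas [4] obtained such a splitting in Łukasiewicz logic, whose connectives act on $[0,1]$ by
$$a\oplus b=\min(1,a+b),\qquad a\otimes b=\max(0,a+b-1),\qquad \neg a=1-a .$$
This paper determines how simple the rules can be when the network has any depth.

We first fix some terminology. A *network* is a feedforward network with $n$ inputs, real weights and biases, finitely many hidden layers, and no activation at its output. Unless otherwise stated, its activations are continuous and piecewise linear with finitely many pieces. Examples are $t^+=\max(0,t)$ and the ramp $\phi(t)=\min(1,t^+)$.

Let $K\subset\mathbb R^n$ be bounded. Given a *shift* $M\in\mathbb R^n$, put $y_j=x_j+M_j$. An *atom* is a function $\alpha y_j$ or a constant $\alpha$, with $\alpha\in[-1,1]$, that maps $K$ into $[0,1]$. An atom $\alpha y_j$ with $\alpha\neq0$ is an *input atom*, or a *copy* of $x_j$. A *representation* of $f$ over $K$ is an identity
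$$f(x)=\sum_{l}\beta_l\,P_l\big(a_{l1}(x),\dots,a_{ld_l}(x)\big)\qquad(x\in K),\tag{I}$$
where the sum is finite, the $\beta_l$ are real, the $P_l$ are Łukasiewicz propositions, and the $a_{lm}$ are atoms for a common shift.

Theorem 1 of [4] gives a representation for every network with one hidden layer of ramps. Each proposition uses one copy of each input and one constant. Theorem 3 of [4] turns any such representation into a network with several hidden layers. The two theorems leave open whether every multilayer network has a representation of that kind.

Later work treats deep networks by other means. Amato, Di Nola and Gerla [1] and Di Nola, Gerla and Leuştean [5] add rational or real scalars to the logic. Zhang and Bölcskei [14] extract formulas from deep ReLU networks layer by layer, and Heiman, Kuusisto and Turunen [8] give translations into extensions of Łukasiewicz logic. Preto and Finger [11] reach polynomial size with auxiliary variables and side conditions. In these translations the formulas grow with the network.

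The closest result with a bound independent of the network is due to Wang and Sun [13]: every continuous piecewise linear function is a signed sum of maxima of $n+1$ affine functions. If one of these is subtracted from the others, McNaughton's theorem [10] yields (I) with $n(n+1)$ variables per proposition and $n$ copies of each input. The number of arguments of the maxima [9] and the depth of the network [3,15] have since been optimized. Those results do not determine the number of atoms.

We prove that every network has a representation (I) in which each proposition has at most

1) $n(n+1)/2$ variables,
2) $n(n-1)/2+1$ input atoms, and
3) $\lceil n/2\rceil$ copies of each input.

We also prove that, for every $n$, none of these three numbers can be lowered, even for two hidden layers and even if the other two restrictions are dropped. The method has three further consequences.

- a) With one more constant, no variable needs to occur twice. The length of each proposition is then at most $n(n+1)/2+1$, whatever the depth, width and weights.
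- b) The class of Castro and Trillas contains all networks exactly when $n\le2$. For every $n$, membership is decided by an arithmetic condition on a canonical form of the network.
- c) If the last hidden layer uses a squashing function $\psi$ as in Theorem 2 of [4], the network is a linear combination of propositions modified by $\psi$, each with at most $(n+1)(n+2)/2$ variables. This number is optimal for some $\psi$.

Part of the machinery is classical. The relations in Lemma 1 and the differences along a flag in Lemma 9 come from the theory of Heaviside functions of Varchenko and Gel'fand [12]; see [6] for cones and [9] for a related use of flags. Building a basis by selecting one element in each subspace is the idea of Björner's neat base-families [2]. Funke [7] gave an explicit basis for virtual polytopes, that is, for positively homogeneous piecewise linear functions. We prove the versions we need. The main additions are the sparse selection of Lemmas 4 and 5 and the control of coefficients in Section 3, which together give matching bounds.

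Section 2 constructs the representations. Section 3 proves that they are optimal and describes the class of [4]. Section 4 discusses the scope of the results.

## 2 Deep networks are linear combinations of short propositions

**Definition.** *Propositions* are built from variables with $\oplus,\otimes,\neg$, and we use the same letter for a proposition and its truth function. The *length* of a proposition is its number of occurrences of variables. It is *read-once* if no variable occurs twice.

We use McNaughton's theorem [10]: the truth functions of propositions in $d\ge1$ variables are exactly the continuous maps $[0,1]^d\to[0,1]$ that agree at each point with one of finitely many affine functions with integer coefficients.

Throughout, $U\subseteq\mathbb R^n$ is nonempty, open and convex. A *form* is an affine function $u$ on $\mathbb R^n$, and $\partial_ju$ is its coefficient of $x_j$. Identities involving step functions or derivatives are meant on $U$ outside finitely many hyperplanes.

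**Definition.** The *chambers* of a finite set $F$ of nonconstant forms are the components of $U\setminus\bigcup_{u\in F}\{u=0\}$. A continuous $f:U\to\mathbb R$ is *piecewise linear with walls $F$* if it agrees with a form on each chamber of $F$. These forms are the *pieces* of $f$.

**Remark.** Suppose that a continuous function agrees at each point with one of finitely many distinct forms. Then their nonconstant differences serve as walls, since on each chamber of the differences the forms take pairwise distinct values. So the output of a network is piecewise linear, and $P(a_1,\dots,a_d)$ has its pieces and a set of walls in $\mathbb Z+\mathbb Za_1+\dots+\mathbb Za_d$.

**Definition.** A form is *$i$-monic* if it is $x_i+\sum_{j>i}c_jx_j+b$. A finite family of $i$-monic forms is *free* if it is linearly independent and has a common zero in $U$. The span of a nonempty free family is an *$i$-space*.

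An $i$-space contains no nonzero constant. Hence the linear parts of a free family are independent, and the family has at most $n$ members.

Let $H(v)$ be the indicator function of $\{v>0\}$. For a finite set $S$ of forms put $H(S)=\prod_{v\in S}H(v)$, with $H(\emptyset)=1$.

**Lemma 1.** *Let $S$ be a nonempty finite set of $i$-monic forms.*

*a) If $S$ is not free, then $H(S)$ is an integer combination of the $H(T)$ with $T\subsetneq S$.*

*b) If $S$ is free and $w\in\operatorname{span}S$ is $i$-monic, then $H(S)$ is an integer combination of products $H(T)$ with $T\subseteq S\cup\{w\}$, where either $|T|<|S|$ or $T$ is a basis of $\operatorname{span}S$ containing $w$.*

*Proof.* Let $R$ be a finite set of nonconstant forms, and suppose that $\sum_{v\in R}\lambda_vv\ge0$ on $U$ with $\lambda\ne0$. Put $A=\{v:\lambda_v>0\}$. At no point of $U$ are all forms of $A$ negative and all the others positive. Thus $H(R\setminus A)\prod_{v\in A}(H(v)-1)=0$. Expanding gives
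$$H(R)-\sum_{v\in A}H(R\setminus\{v\})=\text{an integer combination of }H(T),\quad T\subset R,\ |T|\le|R|-2.\tag{1}$$

a) The image of $U$ under $x\mapsto(v(x))_{v\in S}$ is convex. It lies in a hyperplane through $0$ or does not contain $0$. In both cases a suitable $\lambda$ exists for $R=S$, and (1) applies.

b) We may assume $w\notin S$. Let $R=S\cup\{w\}$ and take a relation $\sum_{v\in R}\lambda_vv=0$ with $\lambda_w=1$. Subtracting the identities (1) for $\lambda$ and $-\lambda$ shows that
$$\sum_{\lambda_v\ne0}\operatorname{sign}(\lambda_v)\,H(R\setminus\{v\})$$
is an integer combination of $H(T)$ with $T\subset R$ and $|T|<|S|$. The summand for $v=w$ is $H(S)$. In every other summand, $R\setminus\{v\}$ is a basis of $\operatorname{span}S$ containing $w$. ∎

**Definition.** A *rule* $\rho$ assigns, for each $i$, to every chain $V_r\supset V_{r-1}\supset\dots\supset V_k$ of $i$-spaces with $\dim V_l=l$ an $i$-monic form $\rho(V_r,\dots,V_k)\in V_k$. A *$\rho$-system of index $i$* is a free list $\sigma=(v_1,\dots,v_r)$ of $i$-monic forms, with $r\ge1$, such that
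$$v_k=\rho(V_r,\dots,V_k)\quad(1\le k\le r),\qquad\text{where }V_k=\operatorname{span}(v_1,\dots,v_k).$$
The $v_k$ are its *rows*. We put
$$H_\sigma=H(v_1)\cdots H(v_r),\qquad B_\sigma=\min(v_1,\dots,v_r)^+,\qquad e_k=v_k-v_{k-1}\quad(2\le k\le r).$$

Note that $\partial_iB_\sigma=H_\sigma$, and $\partial_jB_\sigma=0$ for $j<i$.

**Lemma 2.** *Let $\rho$ be a rule and $F$ a finite set of $i$-monic forms. A function $G$ that is constant on each chamber of $F$ is a linear combination of $1$ and of functions $H_\sigma$, where the $\sigma$ are $\rho$-systems of index $i$. If $G$ takes integer values, the coefficients can be taken to be integers.*

*Proof.* Since $U$ is convex, the indicator of a chamber is a product of factors $H(v)$ and $1-H(v)$. So it suffices to treat $H(S)$, for an arbitrary finite set $S$ of $i$-monic forms. We use induction on $r=|S|$, the case $r=0$ being clear. We may discard products of fewer than $r$ factors, and by Lemma 1a we may assume that $S$ is free.

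We show for $k=r,r-1,\dots,0$ that $H(S)$ is then an integer combination of products
$$H(T)H(v_{k+1})\cdots H(v_r)$$
with the following properties: $|T|=k$; the forms in the product are an $i$-monic basis of $\operatorname{span}S$; and $v_l=\rho(V_r,\dots,V_l)$ for $l>k$, where $V_l=\operatorname{span}(T,v_{k+1},\dots,v_l)$.

For $k=r$ take $T=S$. To pass from $k$ to $k-1$, apply Lemma 1b to $T$ and $w=\rho(V_r,\dots,V_k)$, where $V_k=\operatorname{span}T$, and put $v_k=w$. The spaces $V_k,\dots,V_r$ do not change. At $k=0$ all products have the form $H_\sigma$. ∎

**Lemma 3.** *For every rule $\rho$, each piecewise linear function on $U$ is the sum of a form and a linear combination of functions $B_\sigma$, where the $\sigma$ are $\rho$-systems.*

*Proof.* Let $f$ have walls $F$, and suppose that $\partial_jf=0$ for all $j<i$. Initially $i=1$.

If two chambers are adjacent along $\{u=0\}$, with $u\in F$, their pieces differ by a multiple of $u$, by continuity. If $\partial_if$ differs on them, then $\partial_iu\ne0$ and $\partial_ju=0$ for $j<i$. So $u$ has an $i$-monic multiple.

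Let $F_i$ be the set of $i$-monic multiples of members of $F$. Two chambers of $F$ inside one chamber of $F_i$ are joined, along a generic segment, by a sequence of adjacent chambers inside it. Hence $\partial_if$ is constant on each chamber of $F_i$. Lemma 2 gives $\partial_if=c+\sum\beta_\sigma H_\sigma$, with all $\sigma$ of index $i$.

The function $f-cx_i-\sum\beta_\sigma B_\sigma$ is piecewise linear, and its first $i$ partial derivatives vanish. After $n$ such steps a constant remains. ∎

We now choose a rule whose systems have few coefficients, spread evenly over the inputs. For a space $W$ of coordinate vectors, let $W[I]$ be the subspace of vectors supported in the index set $I$. A list $(I_1,\dots,I_d)$ *fits* $W$ if $d=\dim W$ and $\dim W[I_m]\ge m$ for all $m$.

**Lemma 4.** *Let $(I_1,\dots,I_d)$ fit $W$, and let $W'\subset W$ have codimension one. There is an $m$ such that $W[I_m]\not\subseteq W'$ and the list without $I_m$ fits $W'$.*

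*Proof.* Since $W[I_d]=W$, there is a least $m$ with $W[I_m]\not\subseteq W'$. For $l<m$ we have $W'[I_l]=W[I_l]$. For $l>m$ we have $\dim W'[I_l]\ge l-1$, and $l-1$ is the new position of $I_l$. ∎

**Lemma 5.** *There is a rule $\rho$ such that, for every $\rho$-system, the $r$ forms $v_r,e_2,\dots,e_r$ have at most $\binom n2+1$ nonzero coefficients of variables in total, and each variable occurs in at most $\lceil n/2\rceil$ of them.*

*Proof.* Fix $i$ and put $q=n-i$. Repeat the sequence $i+1,\dots,n$ cyclically and cut off consecutive blocks $J_1,\dots,J_q$ of lengths $1,\dots,q$. Then $|J_m|=m$, and each index lies in at most $\lceil(q+1)/2\rceil\le\lceil n/2\rceil$ blocks.

For a form $v$ put $\bar v=(\partial_jv)_{j>i}\in\mathbb R^q$. Let $V$ be an $i$-space. As $V$ contains no nonzero constant, $v\mapsto\bar v$ maps its $i$-monic forms bijectively onto an affine subspace $A(V)$ of dimension $\dim V-1$. For each $V$ fix a chain of affine subspaces from $\mathbb R^q$ down to $A(V)$, with the dimension dropping by one at each step.

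Given $V_r\supset\dots\supset V_k$, follow the chain fixed for $V_r$ and continue with $A(V_{r-1}),\dots,A(V_k)$. Along the way we carry a point $o$ of the current subspace and a list that fits its direction space. We start with $o=0$ and $(J_1,\dots,J_q)$.

On passing from a subspace $A$ to the next one $A'$, Lemma 4 provides a set of the list and a vector $z$ supported in that set, parallel to $A$ but not to $A'$. Move $o$ to the point where the line $o+\mathbb Rz$ meets $A'$, and delete that set from the list. We fix these choices once and for all, as functions of the chain down to $A'$. Define $\rho(V_r,\dots,V_k)$ to be the $i$-monic $v\in V_k$ for which $\bar v$ is the final point.

For a $\rho$-system, $\bar v_r$ is the sum of the moves made down to $A(V_r)$, and $-\bar e_r,\dots,-\bar e_2$ are the later moves. Each move is supported in a block, and no block is used twice. So for $j>i$ the number of our forms involving $x_j$ is at most the number of blocks containing $j$. The variable $x_i$ occurs only in $v_r$. The total is at most $1+q(q+1)/2\le1+\binom n2$. ∎

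For the rest of this section $U$ is bounded. A *monomial* is a function $cy_j$ or a constant $c$. Every form is a sum of monomials, at most one for each of $y_1,\dots,y_n,1$.

**Lemma 6.** *Suppose that all $y_j$ are positive on $U$. For every system $\sigma$, a positive multiple of $B_\sigma$ is a read-once proposition evaluated at atoms. There is one atom for each nonzero monomial of $v_r,e_2,\dots,e_r$, proportional to that monomial.*

*Proof.* Put $z_1=0$ and $z_k=(e_k+z_{k-1})^+$. By induction $z_k=v_k-\min(v_1,\dots,v_k)$, so $B_\sigma=(v_r-z_r)^+$.

Give each nonzero monomial $m$ of $v_r,e_2,\dots,e_r$ its own propositional variable, evaluated at $\delta|m|$. Take $\delta>0$ so small that these functions are atoms and their sum is at most $1$ on $U$.

Each of these forms $u$ is nonzero and vanishes somewhere in $U$, so it has monomials of both signs. Let $\operatorname{Pos}(u)$ and $\operatorname{Neg}(u)$ be the $\oplus$-sums of the variables of its positive and negative monomials. Define
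$$Z_k=\big(\operatorname{Pos}(e_k)\oplus Z_{k-1}\big)\otimes\neg\operatorname{Neg}(e_k),\qquad P=\operatorname{Pos}(v_r)\otimes\neg\big(\operatorname{Neg}(v_r)\oplus Z_r\big),$$
where $2\le k\le r$ and "$\oplus Z_1$" is omitted. Then $P$ is read-once.

Since $a\otimes\neg b=(a-b)^+$, the value of $Z_k$ is at most the sum of its atoms. Hence no $\oplus$ is truncated. It follows that $Z_k$ has value $\delta z_k$ and $P$ has value $\delta B_\sigma$. ∎

**Lemma 7.** *Suppose that no $y_j$ vanishes in $U$. Let $m_1,\dots,m_d$ be monomials, with $d\ge1$, and let $h_1,\dots,h_r\in\mathbb Z+\sum_l\mathbb Zm_l$. There are atoms $a_l$ proportional to $m_l$ such that $\phi(\max_kh_k)$ has the form $P(a_1,\dots,a_d)$ on $U$, and $(\min_kh_k)^+$ is a finite sum of functions of this form.*

*Proof.* Take $a_l=\pm m_l/L$ for a large integer $L$. Then $h_k\in\mathbb Z+\sum_l\mathbb Za_l$. McNaughton's theorem applies to $\phi(\max_kh_k)$, and to $\phi(\min_kh_k-p)$ for every integer $p$. Finally, $t^+=\sum_{p=0}^{L'-1}\phi(t-p)$ for $t\le L'$, and the $h_k$ are bounded on $U$. ∎

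These lemmas give the upper bounds.

**Theorem 1.** *Let $f$ be piecewise linear on a bounded open convex set $U$, and let all $y_j$ be positive on $U$. Then $f$ has a representation (I) in which every proposition has at most $\binom n2+1$ input atoms and at most $\lceil n/2\rceil$ copies of each input. In addition, either one of the following can be required.*

*a) Every proposition has at most $n-1$ constant atoms, hence at most $n(n+1)/2$ variables.*

*b) Every proposition is read-once and has at most $n$ constant atoms, hence length at most $n(n+1)/2+1$.*

*Proof.* Apply Lemma 3 with the rule of Lemma 5. A form is a linear combination of input atoms and their negations, because $1=a+\neg a$. It remains to treat each $B_\sigma$. Since $r\le n$, Lemmas 5 and 6 give b).

For a), choose $\lambda>0$ such that the constant monomial of $\lambda v_r$ is an integer. Each $\lambda v_k$ is then an integer combination of $1$ and the other monomials of $\lambda v_r,\lambda e_2,\dots,\lambda e_r$. At most $r-1$ of these are constants. Apply Lemma 7 to $\lambda B_\sigma=(\min_k\lambda v_k)^+$. ∎

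**Theorem 1 bis (Neural Networks Version).** *Over any bounded $K\subset\mathbb R^n$, the following three classes coincide: the outputs of networks, the linear combinations described in Theorem 1a, and those described in Theorem 1b.*

*Proof.* Enclose $K$ in an open box and apply Theorem 1 with a large shift. Conversely, $a\oplus b=\phi(a+b)$, $a\otimes b=\phi(a+b-1)$ and $\neg a=\phi(1-a)$ on $[0,1]$. So every combination (I) is computed by a network, as in [4, Theorem 3]. ∎

**Example.** On $U=(-1,1)^2$ put $a_j=(x_j+2)/10$ and $c=c'=1/5$. Then
$$\max(0,x_1,x_2)=10\,[a_2\otimes\neg c]+10\,\big[a_1\otimes\neg\big(c'\oplus(a_2\otimes\neg c)\big)\big].$$
By Theorem 1b, no network with two inputs needs a longer proposition than the second one here.

We turn to other activations. Call a nondecreasing $\psi:\mathbb R\to[0,1]$ *admissible* if $\psi(t)=0$ for $t\le0$ and $\psi(t)=1$ for $t\ge1$. These are the squashing functions of [4, Theorem 2]. They satisfy $\psi=\psi\circ\phi$ and need not be continuous.

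**Lemma 8.** *Let $g$ be piecewise linear on $U$. Let $\rho$ be a rule on $\mathbb R\times U$, with coordinates $(t,x_1,\dots,x_n)$ in this order. There are integers $c_l$ and $\rho$-systems $\sigma_l$ with rows $t-h_{lk}(x)$ such that the functions $g_l=\max_kh_{lk}$ satisfy*
$$\psi(g(x))=\sum_lc_l\,\psi(g_l(x))$$
*for every $x\in U$ and every function $\psi:\mathbb R\to\mathbb R$.*

*Proof.* Let $F$ consist of the forms $t-h$, where $h$ is a piece of $g$. The function $t-g(x)$ has no zero on a chamber of $F$, so $1_{\{t>g(x)\}}$ is constant there. Since $H_{\sigma_l}=1_{\{t>g_l(x)\}}$, Lemma 2 gives
$$1_{\{t>g(x)\}}=c_0+\sum_lc_l\,1_{\{t>g_l(x)\}}$$
with integer coefficients. Both sides are locally constant off the graphs of $g$ and the $g_l$, so the identity holds at every point off these graphs. For fixed $x$, comparing the jumps in $t$ gives $\delta_{g(x)}=\sum_lc_l\delta_{g_l(x)}$ as finite sums of point masses. Evaluate both sides on $\psi$. ∎

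**Theorem 2.** *Let $g$ be piecewise linear on a bounded open convex set $U$, and let all $y_j$ be positive on $U$. There are integers $c_l$, propositions $P_l$ and atoms such that, for every admissible $\psi$,*
$$\psi(g)=\sum_lc_l\,\psi\big(P_l(a_{l1},\dots,a_{ld_l})\big)\quad\text{on }U.$$
*Each $P_l$ has at most $(n+1)(n+2)/2$ variables, at most $\binom{n+1}2$ input atoms, and at most $\lceil(n+1)/2\rceil$ copies of each input.*

*Proof.* Use Lemma 8 with the rule of Lemma 5 in dimension $n+1$. One of the coefficients counted in Lemma 5 belongs to $t$. So for each $l$ the forms $h_{lk}$ are integer combinations of at most $\binom{n+1}2$ monomials $cy_j$ and at most $n+1$ constants, with each $y_j$ used at most $\lceil(n+1)/2\rceil$ times. By Lemma 7, $\phi(g_l)$ is a proposition evaluated at the corresponding atoms. Finally, $\psi(g_l)=\psi(\phi(g_l))$. ∎

**Theorem 2 bis (Neural Networks Version).** *Let a network have an admissible activation $\psi$ in its last hidden layer and piecewise linear activations before it. Over any bounded $K$, its output is*
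$$f=\sum_l\beta_l\,\psi\big(P_l(a_{l1},\dots,a_{ld_l})\big),\tag{II}$$
*with the bounds of Theorem 2.*

*Proof.* Enclose $K$ in an open box and apply Theorem 2 to the argument of $\psi$ at each node of the last hidden layer. ∎

## 3 Propositions with fewer variables are not enough

The lower bounds use a second rule, which respects the field of coefficients.

**Definition.** The *echelon rule* assigns to $V_r\supset\dots\supset V_k$ the first row of the reduced row echelon basis of $V_k$, with columns ordered as $x_1,\dots,x_n,1$. Its systems are the *echelon systems*.

This rule depends only on $V_k$. No pivot lies in the last column, since $V_k$ contains no nonzero constant.

**Lemma 9.** *Let $\sigma=(v_1,\dots,v_r)$ be an echelon system and $F$ a finite set of nonconstant forms. There are $\varepsilon\in(0,1)$ and points $x(s)\in U$, for $s\in\{-1,1\}^r$, at which no member of $F$ vanishes and*
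$$v_k(x(s))=s_k\varepsilon^{r+1-k}.$$
*They can be chosen so that the functional $D(G)=\sum_ss_1\cdots s_r\,G(x(s))$ satisfies $D(1)=0$, $D(H_\sigma)=1$, and $D(H_\tau)=0$ for every echelon system $\tau\ne\sigma$ with at most $r$ rows, all in $F$.*

*Proof.* Let $Z$ be the common zero set of $\sigma$. The forms vanishing on $Z$ are those of $V_r$. Choose $p\in Z\cap U$ at which no member of $F\setminus V_r$ vanishes, and vectors $\xi_k$ with $v_l(p+\xi_k)=\delta_{kl}$. Put
$$x(s)=p+\sum_ks_k\varepsilon^{r+1-k}\xi_k .$$

For small $\varepsilon$ these points lie in $U$, and each member of $F\setminus V_r$ has the same nonzero sign at all of them. A member of $F$ in $V_k\setminus V_{k-1}$, where $V_0=\{0\}$, is $\sum_{l\le k}c_lv_l$ with $c_k\ne0$. For small $\varepsilon$ its sign at $x(s)$ is that of $c_ks_k$.

Clearly $D(1)=0$ and $D(H_\sigma)=1$. If $D(H_\tau)\ne0$, then $H_\tau(x(s))$ depends on every $s_k$. So $\tau$ has exactly $r$ rows, one in each set $V_k\setminus V_{k-1}$. They span $V_r$, so the last row of $\tau$ is $v_r$. The others then span $V_{r-1}$, so the preceding row is $v_{r-1}$. Continuing gives $\tau=\sigma$. ∎

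**Lemma 10.** *For the echelon rule, the expansions in Lemmas 2 and 3 are unique.*

*Proof.* Suppose that $c+\sum\beta_\tau H_\tau=0$ with some $\beta_\tau\ne0$. Among the systems with nonzero coefficient choose $\sigma$ with the most rows. Let $F$ contain all rows involved and forms defining the exceptional hyperplanes. Lemma 9 gives $\beta_\sigma=0$, a contradiction.

Now suppose that a nontrivial combination $\sum\beta_\tau B_\tau$ is a form. Let $i$ be the least index of a system with nonzero coefficient. Applying $\partial_i$ gives a relation of the kind just excluded. ∎

We call these unique expansions *canonical forms*. They depend linearly on the function expanded.

**Lemma 11.** *Let $\mathbb F$ be a subfield of $\mathbb R$, and let $\Lambda$ be an $\mathbb F$-vector space of forms with $\partial_j\Lambda\subseteq\mathbb F\gamma_j$ for some real numbers $\gamma_1,\dots,\gamma_n$. Let $F\subset\Lambda$ be a finite set of nonconstant forms. If a function is piecewise linear with walls $F$, or is constant on the chambers of $F$, then every row in its canonical form is a real multiple of a member of $\Lambda$.*

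*Proof.* Let $\mathcal L$ be the set of real multiples of members of $\Lambda$. For $u,v\in\Lambda$ we have
$$(\partial_ju)\,v-(\partial_jv)\,u\in\gamma_j\Lambda .$$
So $\mathcal L$ is closed under this operation, and under scaling. Gauss–Jordan elimination in an $i$-space uses only these operations. Hence the echelon rule selects a member of $\mathcal L$ from every $i$-space spanned by members of $\mathcal L$. All forms arising in the proof of Lemma 2 therefore stay in $\mathcal L$.

The proof of Lemma 3 also subtracts functions $B_\sigma$. Their walls can be taken to be the rows of $\sigma$ and the differences of rows. The difference of two $i$-monic forms is an instance of the displayed operation with $j=i$. So the walls stay in $\mathcal L$ at every step. ∎

**Definition.** A list $\sigma=(v_1,\dots,v_n)$ is *triangular* if
$$v_k=x_1+\sum_{j>k}c_{kj}x_j+b_k,$$
where $c_{k,k+1}\ne0$ for $k<n$, and the common zero of the $v_k$ lies in $U$.

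The first variable in $e_k$ is $x_k$. Thus $V_k$ has pivots $x_1,\dots,x_k$, and $v_k$ is the first row of its reduced echelon basis. So triangular lists are echelon systems. They have $\binom n2$ coefficients $c_{kj}$ and $n$ coefficients $b_k$, and they form a nonempty open subset of $\mathbb R^N$, where $N=n(n+1)/2$.

**Lemma 12.** *If $\sigma$ is triangular, then $B_\sigma$ has coefficient $1$ in the canonical form of*
$$g_\sigma=\Big(v_n-\sum_{k=2}^ne_k^+\Big)^+ .$$

*Proof.* No system has more than $n$ rows. By Lemma 9, with $F$ large enough, the coefficient is $D(\partial_1g_\sigma)$. The $e_k$ do not involve $x_1$, so $\partial_1g_\sigma$ is the indicator of $\{w>0\}$, where $w=v_n-\sum_k e_k^+$.

At $x(s)$ the form $e_k$ has sign $s_k$. If all $s_k=1$, then $w=v_1>0$ there. If some $s_m=-1$, then $w\le v_n-\sum_{k>m}e_k=v_m<0$ there. Hence $D(\partial_1g_\sigma)=1$. ∎

**Theorem 3.** *Let $n\ge1$ and let $K\subset\mathbb R^n$ be bounded with nonempty interior. There is a network with two hidden layers of ramps, of sizes $(n+1)^2$ and $n+1$, with the following property. Every representation (I) of it over $K$, for any shift, contains a proposition with at least $n(n+1)/2$ variables, at least $\binom n2+1$ input atoms, and at least $\lceil n/2\rceil$ copies of some input.*

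*Proof.* Let $U\subseteq K$ be an open ball. Tuples that are algebraically independent over $\mathbb Q$ are dense. So we can choose triangular systems $\sigma_0,\dots,\sigma_n$ whose $(n+1)N$ coefficients are algebraically independent. Put
$$f=g_{\sigma_0}+\dots+g_{\sigma_n}.$$
We have $t^+=L\phi(t/L)$ for $t\le L$, and $v_n=v_n^+-(-v_n)^+$. Hence a network of the stated size computes $f$ on $K$.

Apply Lemma 11 to the forms with coefficients in the field generated by the coefficients of $\sigma_m$. It shows that every row in the canonical form of $g_{\sigma_m}$ has its coefficients in that field. So $\sigma_l$ does not occur there when $l\ne m$. By Lemma 12, every $\sigma_l$ occurs in the canonical form of $f$.

Take any representation of $f$. By linearity, each $\sigma_l$ occurs in the canonical form of some term $f_l=P(a_1,\dots,a_{d_l})$. Let $\alpha_1,\dots,\alpha_{d_l}$ be the scalars of its atoms, numbered so that the first $m$ belong to the input atoms. Here $m\ge1$, because $f_l$ is not constant.

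First let $\mathbb F=\mathbb Q(\alpha_2/\alpha_1,\dots,\alpha_m/\alpha_1)$. The term $f_l$ has walls in
$$\Lambda=\mathbb F\alpha_1x_1+\dots+\mathbb F\alpha_1x_n+\mathbb R .$$
By Lemma 11, the $\binom n2$ coefficients $c_{kj}$ of $\sigma_l$ lie in $\mathbb F$. Comparing transcendence degrees gives $m-1\ge\binom n2$. Thus $m/n>(n-1)/2$, and some input has at least $\lceil n/2\rceil$ copies. This holds for every $l$.

Next let $\mathbb F=\mathbb Q(M_1,\dots,M_n,\alpha_1,\dots,\alpha_{d_l})$, and let $\Lambda$ be the space of forms with coefficients in $\mathbb F$. By Lemma 11, all $N$ coefficients of $\sigma_l$ lie in $\mathbb F$. Taking all $l$ together, we obtain
$$(n+1)N\le n+d_0+\dots+d_n .$$
If every $d_l$ were at most $N-1$, the right side would be at most $(n+1)N-1$. So some $d_l\ge N$. ∎

**Remark.** The bounds on input atoms and copies did not use the common shift. They hold even if each atom has a shift of its own.

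Theorem 2 bis is also sharp.

**Theorem 4.** *Let $\psi(t)=\big(\exp(\phi(t)^3)-1\big)/(\mathrm e-1)$, and let $K\subset\mathbb R^n$ be bounded with nonempty interior. There is a network as in Theorem 2 bis such that every identity (II) for it contains a proposition with at least $(n+1)(n+2)/2$ variables, at least $\binom{n+1}2$ input atoms, and at least $\lceil(n+1)/2\rceil$ copies of some input.*

*Proof.* Let $U\subseteq K$ be an open ball. Consider triangular systems in $\mathbb R\times U$, with rows $t-h_k(x)$, such that $0<h_k<1$ on the closure of $U$. They form an open set. It is nonempty, since we can take small slopes and give every $h_k$ the value $1/2$ at the centre of $U$.

Choose $n+1$ such systems $\sigma_0,\dots,\sigma_n$ whose coefficients together are algebraically independent. Put $g_l=\max_kh_{lk}$ and $f=\sum_l\psi(g_l)$. This is the output of a network as in Theorem 2 bis.

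An identity (II) for $f$ can be written as $\sum_m\mu_m\psi(f_m)=0$ on $U$, where the $f_m$ are the $g_l$ and the evaluated propositions. All $f_m$ take values in $[0,1]$. On an open set where each $f_m$ equals a form $h_m$, the sum $\sum_m\mu_m\exp(h_m^3)$ is therefore constant.

Exponentials of real polynomials with nonconstant pairwise differences are linearly independent on any open set. Indeed, a relation extends to $\mathbb R^n$ by analyticity, and one can compare growth along a generic line. Moreover, $h^3-h'^3=(h-h')(h^2+hh'+h'^2)$ is constant only if $h=h'$ or both forms are constant. Hence
$$\sum_{m:\,h_m=h}\mu_m=0\quad\text{for every nonconstant form }h.\tag{2}$$

The function $G=\sum_m\mu_m1_{\{t>f_m(x)\}}$ is constant on the chambers of the forms $t-h$, where $h$ runs over the pieces of the $f_m$. By (2), it has no jump at a generic point of a hyperplane $t=h(x)$ with $h$ nonconstant. So $G$ is a combination of $1$ and functions $H(t-c)$ with $c$ constant. Its canonical form thus contains only systems with one row.

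But $1_{\{t>g_l(x)\}}=H_{\sigma_l}$, and $\sigma_l$ has $n+1\ge2$ rows. So $\sigma_l$ occurs in the canonical form of $1_{\{t>P(a_1,\dots,a_{d_l})\}}$ for some proposition in (II).

We apply Lemma 11 twice, with all $\gamma_j=1$. First, the $\binom{n+1}2$ slopes of $\sigma_l$ lie in the field generated by the scalars of the input atoms. So there are at least $\binom{n+1}2$ input atoms, and some input has at least $\lceil(n+1)/2\rceil$ copies. Second, all $N'=(n+1)(n+2)/2$ coefficients of $\sigma_l$ lie in the field generated by the shift and all $d_l$ scalars. Hence $(n+1)N'\le n+\sum_ld_l$, and some $d_l\ge N'$. ∎

Finally we describe the class studied in [4].

**Definition.** Let $CL^n(U,M)$ be the linear span of the functions $P(\alpha_1y_1,\dots,\alpha_ny_n,\alpha_{n+1})$ on $U$, where the arguments are atoms. Write the rows of a system in terms of $y_1,\dots,y_n,1$, obtaining a matrix with $n+1$ columns. The system is *thin* if the entries of each of the first $n$ columns span a $\mathbb Q$-vector space of dimension at most one, and those of the last column span one of dimension at most two.

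**Theorem 5.** *Let $U$ be bounded, open and convex, and suppose that no $y_j$ vanishes in $U$. A piecewise linear function belongs to $CL^n(U,M)$ if and only if every system in its canonical form is thin. The "only if" part holds for every shift.*

*Proof.* A function $P(\alpha_1y_1,\dots,\alpha_ny_n,\alpha_{n+1})$ has walls in
$$\Lambda=\mathbb Q\alpha_1y_1+\dots+\mathbb Q\alpha_ny_n+\mathbb Q+\mathbb Q\alpha_{n+1}.$$
If a real multiple of a member of $\Lambda$ is $i$-monic, then $\alpha_i\ne0$ and that multiple lies in $\alpha_i^{-1}\Lambda$. By Lemma 11, every system in the canonical form is thin. This property passes to linear combinations.

Conversely, let $\sigma$ be thin. After multiplying its rows by a suitable $\lambda>0$, the last column lies in $\mathbb Z+\mathbb Zc$ for some real $c$. For $j\le n$, the $j$-th column lies in $\mathbb Zc_j$ for some real $c_j$. Lemma 7, with the monomials $c_1y_1,\dots,c_ny_n,c$, gives $\lambda B_\sigma\in CL^n(U,M)$. All forms belong to $CL^n(U,M)$ as well. ∎

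**Corollary 1.** *Over a bounded set with nonempty interior, the linear combinations of Castro and Trillas represent every network if and only if $n\le2$.*

*Proof.* For $n\le2$, Theorem 1a uses at most one copy of each input and one constant. For $n\ge3$, Theorem 3 requires at least two copies of some input. ∎

**Example.** The function
$$\min\big(x_1+x_2+x_3,\ x_1+\sqrt2\,x_3\big)^+$$
is computed with two hidden layers. On a ball about the origin it is $B_\sigma$ for an echelon system whose third column is $(1,\sqrt2)$. By Theorem 5, it lies outside $CL^3(U,M)$ for every shift $M$.

## 4 Discussion and Concluding Remarks

Theorems 1 and 3 extend the equivalence proposed in [4] to every depth and give its exact cost in variables. That cost depends only on the number of inputs, and it is already reached with two hidden layers. Theorems 2 and 4 do the same when the last hidden layer has an admissible squashing function, in the worst case over such functions.

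Real scalar connectives, as in [5], do not remove the cost. The pieces of a formula with such connectives have coefficients in the field generated by the shift, the scalars of the atoms and the scalars of the connectives. The last step in the proof of Theorem 3 then shows that some formula has at least $n(n+1)/2$ variables and scalar connectives in total.

The lower bounds concern exact representation with real weights. For a network of ramps with rational weights and a rational shift, Lemma 11 shows that all systems are thin, so the class of [4] suffices at every depth. Our upper bounds control each proposition and not the number of summands, which may be large.

Two questions remain. The least length of propositions that suffices for all networks is $n(n+1)/2$ or $n(n+1)/2+1$, and we have not decided which. We have also found the least total and the least maximum number of copies of the inputs, but not all the distributions of copies among the inputs that suffice.
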